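# Distributed SGD Needs Two Samples per Parameter to Tolerate Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous system of Regatti et al., each worker owns a shard of the training set, and a server averages stale gradients from all workers. Their generalization bound asks for many samples and for a learning rate that shrinks with the maximum delay. We ask whether the first requirement can replace the second. For Gaussian least squares with $d$ parameters, $n$ samples and $d/n\to\phi$, we give an exact criterion for the test error to stay bounded, and we compute the long-run test and training errors. The answer changes at $n=2d$. With fewer samples, the learning rate must be inversely proportional to the maximum delay, however small the fraction of slow workers. With more samples, it is controlled by two quantiles of the delays, at levels $\phi+\sqrt{\phi(1-\phi)}$ and $\frac12+\sqrt{\phi(1-\phi)}$. Both levels are sharp.

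## I. Introduction

Large training sets are often divided among machines whose links to a parameter server have different speeds. Asynchronous stochastic gradient descent (SGD) avoids waiting for the slowest link by accepting gradients computed at old models [2].

Regatti, Tendolkar, Zhou, Gupta and Liang [1] studied generalization in such a system. The data are split into disjoint shards, and every update averages one gradient from each shard. In their experiments each worker keeps its own fixed delay. For Lipschitz, $\beta$-smooth losses, maximum delay $\bar\tau$ and learning rate $c/(t+3)$, they bound the generalization error after $T$ updates by $O(T^{\beta c(\bar\tau+1)}/n)$. They conclude that one needs enough data and a learning rate reduced according to $\bar\tau$.

The shards suggest that these two requirements are linked. A slow worker always supplies stale information about the same samples. Fast workers can damp the resulting oscillations only in directions that their own samples cover, and their coverage improves with $n$. We therefore ask:

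*How much data is needed before the slowest workers stop dictating the learning rate?*

### A. Our Contributions

We answer the question for Gaussian least squares, with a constant learning rate and an arbitrary fixed profile of delays.

1. We locate the boundary between bounded and unbounded test error, including the effect of sampling noise. On the bounded side we compute the long-run generalization error (Theorem 1).
2. For $n<2d$, the critical learning rate has order $1/(\bar\tau+1)$, uniformly over all profiles. For $n>2d$, any fraction of workers below $\frac12-\sqrt{\phi(1-\phi)}$ may be arbitrarily slow at a fixed learning rate. Conversely, the fraction with delay $O(1/\gamma)$ at learning rate $\gamma$ must essentially reach $\phi+\sqrt{\phi(1-\phi)}$ (Theorem 2).
3. Neither fraction can be improved. Between them, making the slow workers slower can restore stability (Theorem 3).

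### B. Related Work

**Distributed asynchronous SGD:** Arjevani et al. [3] give tight rates for quadratics with one common delay $\tau$. Giladi et al. [4] obtain the exact threshold $\gamma\lambda_{\max}=2\sin\frac{\pi}{4\tau+2}$ for the mean iterate, and also consider random delays. There the delay is independent of the sample, so the mean dynamics reduce to scalar recursions. Shard Hessians do not commute, and this reduction is unavailable. Guarantees for aggregated stale gradients on distinct data typically use a maximum delay [5], [6]. Other guarantees use the average delay or the number of workers [7], [8]. Attia et al. [9] obtain quantile guarantees for a common gradient oracle by discarding stale gradients. Here no gradient is discarded, and the sample size determines the relevant quantiles.

**Generalization error of SGD:** The bound of [1] builds on [10]. Deng et al. [11], [12] sharpen it, in particular for quadratic losses with learning rates of order $1/\tau$. These are upper bounds and do not identify a threshold in $n$. Exact high-dimensional analyses of synchronous SGD lead to Volterra equations [13], [14], and our treatment of sampling noise follows that idea.

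**Random matrices:** Our fixed-point equations are those of Marchenko and Pastur [15] with complex weights. For identity covariance, the associated spectral boundary was derived by physics methods in [16]. Our operator model is a standard Fock space construction [17], and its factorization is in the spirit of [18]. The level $\frac12+\sqrt{\phi(1-\phi)}$ is where the edge of Wachter's law [19] crosses $\frac12$. To our knowledge, the threshold for sharded asynchronous SGD, the transition at $n=2d$ and the sharp quantile bounds are new.

## II. Problem Formulation and Preliminaries

Given samples $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$, consider
$$\min_{\mathbf w}F_n(\mathbf w):=\frac1n\sum_{i=1}^nf_i(\mathbf w),\qquad f_i(\mathbf w)=\tfrac12(\mathbf x_i^\top\mathbf w-y_i)^2.\tag{P}$$

### A. Distributed Asynchronous SGD

The samples are split into $p$ equal shards, independently of their values. Worker $j$ has delay $\tau(j)$. At each time it draws $B$ indices $\xi(j,t,l)$ independently and uniformly from its shard. With $\mathbf w_t=0$ for $t\le0$, the server computes
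$$\mathbf w_{t+1}=\mathbf w_t-\frac{\gamma}{pB}\sum_{j=1}^p\sum_{l=1}^B\nabla f_{\xi(j,t,l)}(\mathbf w_{t-\tau(j)}).\tag{1}$$
The analysis in [1] has $B=1$, and the experiments there have $B=64$.

### B. Stability and Generalization Error

Let $F$ be the population risk. Conditionally on the data, the test and training errors are
$$\mathcal E_t=\mathbb E_\xi F(\mathbf w_t),\qquad \mathcal L_t=\mathbb E_\xi F_n(\mathbf w_t),$$
and their difference is the generalization error. Stability in this paper is dynamical: it concerns whether $\sup_t\mathcal E_t$ stays bounded as the problem grows.

## III. Stability of Distributed Asynchronous SGD in High Dimension

**Assumption 1.** As $n\to\infty$:

1. The samples are i.i.d., with $\mathbf x_i\sim N(0,\mathbf\Lambda)$ and $y_i=\mathbf x_i^\top\mathbf w^*+\varepsilon_i$. The noise $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $\mathbf x_i$, $\sigma>0$, and $\|\mathbf w^*\|=O(1)$.
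2. $d/n\to\phi\in(0,\infty)\setminus\{1\}$ and $\nu_n:=(n-p)/(pB)\to\nu\in[0,\infty)$.
3. The eigenvalues of $\mathbf\Lambda$ lie in a fixed finite subset of $(0,1]$, and the proportion equal to $\lambda$ tends to $\pi_\lambda>0$.
4. The delays lie in a fixed finite set with maximum $\bar\tau$, and the proportion of workers with delay $k$ tends to $\mu_k>0$.

**Remark 1.** This covers $B=1$ with $p$ proportional to $n$, and also fixed $p$ with $B$ proportional to $n$. We call $\mu$ the *delay profile*.

Write $\mathsf E$ for averaging over $k\sim\mu$ and $\lambda\sim\pi$. For complex numbers $s$ and $(D_k)$, consider the equations
$$\kappa=\mathsf E[Dh],\qquad v=\phi\,\mathsf E[g],\qquad\text{where}\quad h_k=\frac1{1+vD_k},\quad g_\lambda=\frac1{s/\lambda+\kappa}.\tag{2}$$
Set
$$\Gamma=\phi\,\mathsf E|g|^2,\qquad\Theta=\Gamma\,\mathsf E|Dh|^2,\qquad N=\Gamma/(1-\Theta).$$
A solution $(v,\kappa)$ is *admissible* if its denominators are nonzero and $\Theta<1$.

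These equations describe an operator on a tree. Consider alternating words $\lambda_0k_1\lambda_1k_2\cdots$, each weighted by the product of the probabilities of its letters. Let $\mathcal F$ and $\mathcal G$ be the weighted $\ell^2$ spaces on words ending in an eigenvalue and in a delay, respectively. Functions of $\lambda$ or $k$ act by multiplication through the last letter. In particular, $\Lambda$ multiplies by $\lambda$ and $P_k$ selects the delay $k$. Define $U,V:\mathcal F\to\mathcal G$ by
$$(U\psi)(\omega k)=\psi(\omega),\qquad(V\psi)(\omega k)=\sqrt\phi\,\sum_\lambda\pi_\lambda\psi(\omega k\lambda).$$
For any functions $a$ of $k$ and $g$ of $\lambda$,
$$U^*aU=\mathsf E[a]\,I,\qquad VgV^*=\phi\,\mathsf E[g]\,I.\tag{3}$$
Put $Z=U+V$, $H_k=Z^*P_kZ$ and $H=Z^*Z$. Let $\Omega$ be the indicator of the one-letter words, and let $\operatorname{tr}Q=\langle Q\Omega,\Omega\rangle$. The operator $H_k$ models the whitened Hessian of the samples with delay $k$.

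**Proposition 1.** *The operator $M=s\Lambda^{-1}+\sum_kD_kH_k$ is invertible if and only if (2) has an admissible solution. That solution is unique, and with $M^{-*}=(M^{-1})^*$,*
$$v=\phi\operatorname{tr}M^{-1},\qquad N=\phi\operatorname{tr}(M^{-*}M^{-1}),$$
$$\begin{aligned}\tfrac{\phi}{\mu_k}\operatorname{tr}(M^{-*}M^{-1}H_k)&=N|h_k|^2,\\ \tfrac{\phi}{\mu_k}\operatorname{tr}(M^{-*}H_jM^{-1}H_k)&=\big(N\mu_j|h_j|^2+\delta_{jk}|v|^2\big)|h_k|^2.\end{aligned}\tag{4}$$

For the recursion (1), the relevant parameters are
$$s=(z-1)/\gamma,\qquad D_k=z^{-k}.$$
Define, with $\sup\emptyset=0$,
$$\rho=\sup\{|z|:\ z\notin\{0,1\},\ (2)\text{ has no admissible solution at }z\}.$$
If $\rho\le1$, then $v(z)$ is analytic on $|z|>1$ and vanishes at infinity. The next proposition constrains $v$ near $z=1$, and shows where the value $\phi=\frac12$ comes from.

Let $I_\delta=\{z:|z|=1,\ |z-1|\le\delta\}$. Unless stated otherwise, the positive constants $c,C$ may depend on $\phi,\pi,\nu$ and a quantile level $\alpha$, but not on $\gamma$ or $\mu$.

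**Proposition 2.** *Suppose $\rho\le1$.*

*(a) On $|z|>1$ we have $|sv|\le\phi+\sqrt\phi$. If $\phi<1$, then also $|v|\le\bar v:=\sqrt\phi/(1-\sqrt\phi)$ and $\gamma\le C$.*

*(b) Let $0<\epsilon\le c$. For all $R>1$ close enough to $1$, at every point of the arc $R\cdot I_{\epsilon\gamma}$,*
$$|v|^2\le\frac{\phi}{1-\phi}+C\epsilon\quad\text{if }\phi\le\tfrac12,\qquad\qquad|vD_{\bar\tau}|\ge1+c\quad\text{if }\phi>\tfrac12.$$

Write $\oint$ for the average over the unit circle. When $\rho<1$, define a matrix and a vector indexed by the delays:
$$K_{jk}=\oint\big(N\mu_j|h_j|^2+\delta_{jk}|v|^2\big)|h_k|^2,\qquad q_k=\oint N|h_k|^2.$$
Let $\operatorname{spr}$ denote spectral radius. Call $(\gamma,\mu)$

- *stable* if $\rho<1$ and $\nu\operatorname{spr}K<1$;
- *unstable* if $\rho>1$, or if $\rho<1$ and $\nu\operatorname{spr}K>1$.

Only the cases of equality are left unclassified.

**Theorem 1 (Exact threshold and errors).** *Let Assumption 1 hold. If $(\gamma,\mu)$ is unstable, then $\sup_t\mathcal E_t\to\infty$ in probability. If it is stable, then $\sup_t\mathcal E_t=O_P(1)$ and*
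$$\limsup_{t\to\infty}\Big(\big|\mathcal E_t-F(\hat{\mathbf w})-\tfrac\nu2q^\top a\big|+\big|\mathcal L_t-\tfrac12\mathbf 1^\top a\big|\Big)\to0$$
*in probability. Here $\hat{\mathbf w}$ is the minimum-norm solution of (P), and*
$$a=\sigma^2(1-\phi)_+(I-\nu K)^{-1}\mu.$$

For $\phi<1$, the classical limit $F(\hat{\mathbf w})\to\sigma^2/(2(1-\phi))$ gives the long-run generalization error
$$\frac{\sigma^2}{2(1-\phi)}+\frac12(\nu q-\mathbf 1)^\top a.$$

We now determine which delays control the learning rate. For $\alpha\in(0,1]$, let $\tau_\alpha=\min\{k:\mu([0,k])\ge\alpha\}$. For $\phi\le\frac12$, put
$$\alpha_-=\phi+\sqrt{\phi(1-\phi)},\qquad\alpha_+=\tfrac12+\sqrt{\phi(1-\phi)}.$$

**Theorem 2 (The delay that sets the learning rate).** *The following hold uniformly over all delay profiles.*

*(a) For every $\phi\neq1$, the system is stable if $\gamma(\bar\tau+1)\le c$. If $\phi>\frac12$, it is unstable if $\gamma(\bar\tau+1)\ge C$.*

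*(b) If $\phi<\frac12$ and $\alpha>\alpha_+$, it is stable if $\gamma(\tau_\alpha+1)\le c$.*

*(c) If $\phi\le\frac12$ and $\alpha<\alpha_-$, it is unstable if $\gamma(\tau_\alpha+1)\ge C$.*

Thus scaling the learning rate by the maximum delay is necessary for every profile when $n<2d$, and can be arbitrarily conservative when $n>2d$. The levels $\alpha_\pm$ depend on neither the covariance nor the batch size.

To show that they are optimal, let $\mathrm{Har}_L$ be the law on $\{L,\dots,L^2\}$ with weights proportional to $1/k$.

**Theorem 3 (Sharpness).** *Let $\phi<\frac12$.*

*(a) If $\frac12<\alpha<\alpha_+$, the profile $\alpha\delta_0+(1-\alpha)\delta_L$ is unstable whenever $\gamma L\ge C$.*

*(b) If $\alpha_-<\alpha<1$, the profile $\alpha\delta_0+(1-\alpha)\mathrm{Har}_L$ is stable whenever $\gamma\le c$ and $L\ge C$.*

Hence Theorem 2(b) fails at every level below $\alpha_+$, and Theorem 2(c) fails at every level above $\alpha_-$.

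## IV. Examples

The values in this section are computed from the theorems. We report no simulations.

| $n/d$ | 2 | 5 | 10 | 50 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_-$ | 1 | 0.6 | 0.4 | 0.16 | 0 |
| $\alpha_+$ | 1 | 0.9 | 0.8 | 0.64 | 0.5 |

**One straggler among eight.** Suppose seven workers have no delay. A single learning rate works for every delay of the eighth worker if $n/d>8/(4-\sqrt7)\approx5.91$. Below this ratio no such learning rate exists.

**Slower can be safer.** Let $n=10d$, let 70% of the workers have no delay, and fix a small $\gamma$. If the others share a large delay $L$, the system is unstable. If their delays are increased to follow $\mathrm{Har}_L$, it is stable.

**The role of the shards.** Suppose instead that all workers sample from the whole training set, as in [20]. For the profile in Theorem 3(a), the mean iterate along a Hessian eigenvalue $\ell>0$ has characteristic equation
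$$z-1+\gamma\ell\alpha=-\gamma\ell(1-\alpha)z^{-L}.$$
If $\gamma\ell\le1$ and $\alpha>\frac12$, comparing moduli excludes roots with $|z|\ge1$. A simple majority of fresh workers then stabilizes the mean at every sample size.

## V. Conclusion

For sharded least squares, more data can replace a smaller learning rate, but only beyond two samples per parameter. Our results assume Gaussian data and delays that stay fixed as $n$ grows. Time-varying delays, nonquadratic losses and the boundary cases remain open.

## Appendix: Proofs of Main Results

### A. Proof of Proposition 1

Suppose $(v,\kappa)$ is admissible. Define
$$\Delta=g^{-1}+V^*DV,\qquad A=gV^*DhU,\qquad A'=U^*DhVg.$$
Using (3) and $vDh=1-h$, direct multiplication gives
$$\Delta^{-1}=g-gV^*DhVg,\quad\Delta A=V^*DU,\quad A'\Delta=U^*DV,\quad A'\Delta A=\mathsf E[D]-\kappa.$$
Hence $M=(1+A')\Delta(1+A)$. Also $A^*A=A'A'^*=\Theta I$. Therefore $M$ is invertible and
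$$\|M^{-1}\|\le(1-\sqrt\Theta)^{-2}\|\Delta^{-1}\|.\tag{5}$$

Since $V$ annihilates functions supported on one-letter words,
$$\psi:=M^{-1}\Omega=(1+A)^{-1}g\Omega.$$
The operator $A$ lengthens words by two letters, so $\psi(\lambda)=g_\lambda$ and $\|\psi\|^2=N/\phi$. This proves uniqueness and the formulas for $v$ and $N$.

Let $e_k$ be the indicator of the two-letter words ending in $k$. Then $H_k\Omega=\mu_k\Omega+V^*e_k$. We have $A'V^*e_k=\mu_k(1-h_k)\Omega$ and $\Delta^{-1}V^*e_k=h_kgV^*e_k$, so
$$\chi:=M^{-1}H_k\Omega=h_k(1+A)^{-1}g(\mu_k\Omega+V^*e_k).$$
Expand both Neumann series and pair words of equal length:
$$\langle\chi,\psi\rangle=\frac{h_k}{1-\Theta}\Big(\frac{\mu_k\Gamma}{\phi}-\langle gV^*e_k,Ag\Omega\rangle\Big)=\frac{\mu_kN}{\phi}\,h_k\big(1-\overline{vD_kh_k}\big)=\frac{\mu_kN}{\phi}|h_k|^2.$$
The identity $Z=hU+V(1+A)$ gives $Z\psi=hU\psi$ and $Z\chi=hU\chi+vh_ke_k$. Thus
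$$\langle P_jZ\chi,Z\psi\rangle=\mu_j|h_j|^2\langle\chi,\psi\rangle+\delta_{jk}\frac{\mu_k}{\phi}|v|^2|h_k|^2,$$
which proves (4).

Conversely, suppose $M$ is invertible. Set $\psi=M^{-1}\Omega$, $g_\lambda=\psi(\lambda)$ and $v=\phi\mathsf E[g]$. Let $\psi^{\lambda k}(\omega)=\psi(\lambda k\omega)$. On words beginning with $\lambda k$, the equation $M\psi=\Omega$ reads
$$M\psi^{\lambda k}+\sqrt\phi\,D_k(Z\psi)(\lambda k)\,\Omega=0.$$
Therefore
$$\psi^{\lambda k}=-\sqrt\phi\,D_k(Z\psi)(\lambda k)\,\psi.\tag{6}$$
Substituting into the definition of $Z$ gives $(1+vD_k)(Z\psi)(\lambda k)=g_\lambda$. If $1+vD_k=0$, then $g=0$ and $v=0$, which is impossible. Hence $(Z\psi)(\lambda k)=g_\lambda h_k$.

On one-letter words, $M\psi=\Omega$ now reads $g_\lambda(s/\lambda+\mathsf E[Dh])=1$, so (2) holds. Finally, (6) gives $\|\psi\|^2=\Gamma/\phi+\Theta\|\psi\|^2$, so $\Theta<1$. $\square$

The last argument uses only $\psi\in\mathcal F$, $M\psi=\Omega$ and (6). We reuse it below.

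### B. Proof of Proposition 2

Cauchy–Schwarz gives $|v|^2\le\phi\Gamma$ and $|\kappa|^2\le\mathsf E|Dh|^2$. Since $\Theta<1$,
$$\mathsf E|1-h|^2<\phi,\qquad\mathsf E|\kappa g|^2<1/\phi.\tag{7}$$
From $sg/\lambda=1-\kappa g$ we obtain $sv=\phi\mathsf E[\lambda(1-\kappa g)]$ and
$$\mathsf E[1-h]=v\kappa=\phi-\phi s\,\mathsf E[g/\lambda]=\phi+O(|s|\sqrt\Gamma).\tag{8}$$

(a) The bound on $sv$ follows from (7). Let $\phi<1$ and $x=|v||z|^{-\bar\tau}$. Each $|1-h_k|$ is at least $x/(1+x)$, so (7) gives $x\le\bar v$. Apply the maximum principle to $zv(z)$ on $|z|\ge R$ and let $R\downarrow1$. This gives $|zv|\le\bar v$. At infinity $zv\to\gamma\phi\mathsf E[\lambda]$, so $\gamma\le C$.

(b) Take $R^{\bar\tau}\le1+\epsilon$ and $R-1\le\epsilon\gamma$. On the arc, $|s|\le2\epsilon$ and $|D_k|=1-O(\epsilon)$. We may assume $|v|\le3$: for $\phi\le\frac12$ this follows from (a), and for $\phi>\frac12$ the claim is otherwise immediate.

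Then $|h_k|\ge\frac14$, so $\Theta<1$ implies $\Gamma=O(1)$. By (8), $\mathsf E[h]=1-\phi+O(\epsilon)$. Average the identity
$$2\operatorname{Re}h-1=|h|^2-|1-h|^2=(1-|vD|^2)|h|^2$$
and use (7). We get
$$\tfrac1{16}\le\mathsf E|h|^2\le1-\phi+O(\epsilon),\qquad(1-|v|^2)\,\mathsf E|h|^2=1-2\phi+O(\epsilon).$$
For $\phi\le\frac12$ this gives $|v|^2\le\phi/(1-\phi)+O(\epsilon)$. For $\phi>\frac12$ it gives $|v|^2\ge2\phi-O(\epsilon)$. $\square$

### C. Proof of Theorem 1

Constants in this proof may depend on $\gamma$ and $\mu$. Write the data matrix as $\sqrt n\,\mathbf Z\mathbf\Lambda^{1/2}$, where $\mathbf Z$ has independent $N(0,1/n)$ entries. Let $\mathbf P_k$ select the samples with delay $k$, and put $\mathbf H_k=\mathbf Z^\top\mathbf P_k\mathbf Z$.

We use strong asymptotic freeness [21, Sec. 4.2]. If a family of deterministic matrices converges in the normalized trace and the norm of every polynomial, then the same holds almost surely after a GOE matrix is adjoined. The limit of the GOE matrix is a free semicircular element in a $C^*$-algebra with a faithful trace.

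Realize $\mathbf Z$ as a rescaled off-diagonal block of a GOE matrix. For every polynomial $\mathbf Q$ in $\mathbf\Lambda,\mathbf H_k$, and the same polynomial $Q$ in $\Lambda,H_k$, we then have almost surely
$$d^{-1}\operatorname{Tr}\mathbf Q\to\operatorname{tr}Q,\qquad\limsup_n\|\mathbf Q\|\le\|Q\|.\tag{9}$$
Indeed, the limiting moments are sums over noncrossing Wick pairings. A pair that introduces a new sample index contributes an average over $\mu$. A pair that introduces a new coordinate contributes $\phi$ times an average over $\pi$. These are the rules (3). By faithfulness, the limiting norm is $\lim_m(\operatorname{tr}(Q^*Q)^m)^{1/2m}\le\|Q\|$. Note also that $\operatorname{tr}$ is tracial, being a limit of traces.

**Step 1: Solving the recursion.** Put $\mathbf u_t=\mathbf\Lambda^{1/2}\mathbf w_t$, $\bar{\mathbf y}=\mathbf y/\sqrt n$ and $\mathbf r_t=\sum_k\mathbf P_k\mathbf Z\mathbf u_{t-k}-\bar{\mathbf y}$. Let $\beta_{t,i}$ be $n/(pB)$ times the number of draws of sample $i$ at time $t$, and set $\zeta_{t,i}=(\beta_{t,i}-1)r_{t,i}$. Then (1) becomes
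$$\mathbf u_{t+1}=\mathbf u_t-\gamma\mathbf\Lambda\mathbf Z^\top(\mathbf r_t+\boldsymbol\zeta_t).$$
Expand $M(z)^{-1}=\sum_{m\ge1}\Phi_mz^{-m}$ near infinity. Each $\Phi_m$ is a polynomial in $\Lambda,H_k$. With $\mathbf\Psi_m=\mathbf\Phi_m\mathbf Z^\top$,
$$\mathbf u_t=\sum_{m=1}^t\mathbf\Psi_m(\bar{\mathbf y}-\boldsymbol\zeta_{t-m}).\tag{10}$$

**Step 2: Uniform decay when $\rho<1$.** The companion operator of a recursion $x_{t+1}=x_t-\gamma\sum_kT_kx_{t-k}$ has nonzero spectrum consisting of the $z$ for which $s+\sum_kD_kT_k$ is not invertible.

For $\phi<1$, take $T_k=\Lambda H_k$. The characteristic operator is $\Lambda M$. It is invertible at $z=1$, because $H\succeq(1-\sqrt\phi)^2$.

For $\phi>1$, take $T_k=P_kG$ with $G=Z\Lambda Z^*$. Here $G$ is invertible, because $ZZ^*\succeq(\sqrt\phi-1)^2$. For $s\ne0$, the operator $s+DG$ is invertible exactly when $M$ is, since $(DZ)(\Lambda Z^*)$ and $(\Lambda Z^*)(DZ)$ have the same nonzero spectrum. Moreover,
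$$M^{-1}Z^*=\Lambda Z^*(s+DG)^{-1}.\tag{11}$$

In both cases the companion operator has spectral radius $\rho$. If $\rho<1$, its powers tend to zero in norm. By (9), a fixed power of the corresponding matrix has norm at most $\frac12$ for all large $n$. For $\phi>1$, apply (9) to each block $\mathbf Q$ through $\|\mathbf Q\|\le\|\mathbf Z^\top\mathbf Q\mathbf Z\|/\sigma_{\min}(\mathbf Z)^2$, using the classical limit $\sigma_{\min}(\mathbf Z)\to\sqrt\phi-1$.

Hence, for some $\varrho<1$, almost surely for all large $n$,
$$\|\mathbf\Psi_m\|+\|\Phi_mZ^*\|\le C\varrho^m\quad\text{for all }m.\tag{12}$$
Evaluating the series at $z=1$ shows that $\mathbb E_\xi\mathbf w_t\to\hat{\mathbf w}$, and $\sup_t\|\mathbb E_\xi\mathbf w_t\|=O_P(1)$.

**Step 3: Second moments.** Given the data, the $\boldsymbol\zeta_t$ are martingale differences, and their restrictions to different shards are conditionally independent. Each $\beta_{t,i}$ has variance $\nu_n$. Its covariances with the other weights in its shard are nonpositive and sum to $-\nu_n$. So if a symmetric matrix $\mathbf Q$ satisfies $|Q_{il}-b\delta_{il}|\le\epsilon$ on the samples with delay $k$, then
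$$\Big|\mathbb E_\xi[\boldsymbol\zeta_t^\top\mathbf P_k\mathbf Q\mathbf P_k\boldsymbol\zeta_t]-\nu_nb\,a_{t,k}\Big|\le2\nu_n\epsilon\,a_{t,k},\qquad a_{t,k}:=\mathbb E_\xi\|\mathbf P_k\mathbf r_t\|^2.$$

Take $\mathbf Q=\mathbf\Psi_m^\top\mathbf H_j\mathbf\Psi_m$ or $\mathbf\Psi_m^\top\mathbf\Psi_m$. Its law is invariant under orthogonal conjugation within each delay class. By concentration on the sphere and polarization, the entries of its $k$th block differ from those of a multiple of the identity by at most $O_P(\sqrt{\log n/n})$. By (9), the respective multiples converge to
$$K_{jk}(m)=\tfrac\phi{\mu_k}\operatorname{tr}(\Phi_m^*H_j\Phi_mH_k),\qquad q_k(m)=\tfrac\phi{\mu_k}\operatorname{tr}(\Phi_m^*\Phi_mH_k).$$
Set $a_{t,k}=0$ for $t<0$. Then (10) gives
$$a_{t,j}=\|\mathbf P_j\mathbb E_\xi\mathbf r_t\|^2+\sum_{m\ge1}\sum_k[\nu K_{jk}(m)+\mathrm{err}]\,a_{t-j-m,k},\tag{13}$$
$$\mathcal E_t=F(\mathbb E_\xi\mathbf w_t)+\tfrac12\sum_{m\ge1}\sum_k[\nu q_k(m)+\mathrm{err}]\,a_{t-m,k}.\tag{14}$$
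The brackets are nonnegative, and $|\mathrm{err}|\le\epsilon_n(m)=o_P(1)$ uniformly in $t$.

When $\rho<1$, (12) lets us take $\sum_m\epsilon_n(m)=o_P(1)$. Parseval's identity and (4) give $\sum_mK(m)=K$ and $\sum_mq(m)=q$. A column sum of $\sum_{m\le m_0}K(m)$ is a limit of averages of diagonal entries of $\sum_{m\le m_0}\mathbf\Psi_m^\top\mathbf Z^\top\mathbf Z\mathbf\Psi_m$. Applying Parseval and (9), then letting $m_0\to\infty$, gives
$$\operatorname{spr}K\le(1+\sqrt\phi)^2\oint\|M^{-1}Z^*\|^2.\tag{15}$$

**Step 4: The case $\rho<1$.** For $\phi>1$, the residual of $\hat{\mathbf w}$ is zero. For $\phi<1$, the normalized residual is rotationally invariant, and its squared norm tends to $\sigma^2(1-\phi)$. Thus, as $t\to\infty$, the first term of (13) tends to $\sigma^2(1-\phi)_+\mu_j+o_P(1)$.

Suppose $\nu\operatorname{spr}K<1$. Taking coordinatewise maxima over $t\le T$ in (13) shows that $\sup_ta_{t,k}=O_P(1)$. The vector $b_k=\limsup_t|a_{t,k}-a_k|$ then satisfies $b\le\nu Kb+o_P(1)$, so $b=o_P(1)$. The claims follow from (14) and $2\mathcal L_t=\sum_ja_{t+j,j}$.

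Suppose $\nu\operatorname{spr}K>1$. Choose $m_0$ large and $x>1$ close to $1$. With probability tending to one, the matrix
$$K'_{jk}=\sum_{m\le m_0}(\nu K_{jk}(m)-\epsilon_n(m))_+\,x^{-j-m}$$
has spectral radius greater than $1$. If $\mathcal E_t$ were bounded in $t$, then $\hat a_k=\sum_tx^{-t}a_{t,k}$ would be finite. It is positive almost surely, and (13) gives $\hat a\ge K'\hat a$. Multiplying by a left Perron vector of $K'$ gives a contradiction.

**Step 5: The case $\rho>1$.** By (10), $\mathbb E_\xi(\mathbf u_t-\mathbf u_{t-1})=\mathbf\Psi_t\bar{\mathbf y}$. Given $\mathbf Z$, this vector is Gaussian with covariance $\sigma^2\mathbf\Psi_t\mathbf\Psi_t^\top/n$. Gaussian concentration and (9) give, for each fixed $t$,
$$\|\mathbf\Psi_t\bar{\mathbf y}\|^2\ge\sigma^2\phi\operatorname{tr}(\Phi_tH\Phi_t^*)-o_P(1).$$
Since $2\mathcal E_t\ge\|\mathbb E_\xi\mathbf u_t-\mathbf\Lambda^{1/2}\mathbf w^*\|^2$, it suffices to show that these traces are unbounded in $t$.

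Suppose they are bounded. Then so is $\|\Phi_tH_k\Lambda\Omega\|^2\le\|H\|\operatorname{tr}(\Phi_tH\Phi_t^*)$. The identity
$$M^{-1}\Omega=s^{-1}\Big(\Lambda\Omega-\sum_kD_k\sum_{t\ge1}z^{-t}\Phi_tH_k\Lambda\Omega\Big)$$
therefore extends $\psi=M^{-1}\Omega$ analytically to $|z|>1$. The equations $M\psi=\Omega$ and (6) persist by the identity theorem. By the last argument of Appendix A, every $|z|>1$ has an admissible solution. This contradicts $\rho>1$. $\square$

### D. Proof of Theorem 2

**Stability in (a) and (b).** It suffices to show that $M$ is invertible, with
$$\|M^{-1}Z^*\|\le C/(1+|s|),\qquad\text{for }|z|\ge1,\ z\ne1.\tag{16}$$
Then $\rho<1$ because the companion spectrum is compact, and (15) gives $\operatorname{spr}K\le C\gamma$.

Let $S=2(1+\sqrt\phi)^2$. For $|s|\ge S$, a Neumann series gives $\|M^{-1}\|\le2/|s|$. For $|s|\le S$, the condition $|1+\gamma s|\ge1$ gives
$$\operatorname{Re}s\ge-\gamma S^2/2,\qquad|D_k-1|\le S\gamma k.\tag{17}$$

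Suppose $\gamma(\bar\tau+1)$ is small. For $\phi<1$, (17) gives $\operatorname{Re}M\succeq H-O(\gamma(\bar\tau+1))\succeq c$. For $\phi>1$, it gives $\operatorname{Re}(s+DG)\succeq c$, and we use (11). This proves stability in (a).

For (b), let $P=\sum_{k\le\tau_\alpha}P_k$ and $P^\perp=I-P$. For a unit vector $\psi$, (3) gives
$$\|PU\psi\|\ge\sqrt\alpha,\qquad\|P^\perp U\psi\|\le\sqrt{1-\alpha},\qquad\|PV\psi\|+\|P^\perp V\psi\|\le\sqrt{2\phi}.$$
Therefore
$$\|PZ\psi\|-\|P^\perp Z\psi\|\ge\eta:=\sqrt\alpha-\sqrt{1-\alpha}-\sqrt{2\phi},$$
and $\eta>0$ exactly when $\alpha>\alpha_+$. Hence $Z^*(P-P^\perp)Z\succeq\eta^2$. Use (17) for $k\le\tau_\alpha$ and $\operatorname{Re}D_k\ge-1$ otherwise. We get $\operatorname{Re}M\succeq\eta^2-O(\gamma(\tau_\alpha+1))$, which proves (16).

For the instability claims, we assume $\rho\le1$ and bound the relevant product. The exterior Poisson kernel at $1+x$ satisfies
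$$p_x(z)=\frac{x(2+x)}{x^2+(1+x)|z-1|^2},\qquad\oint_{I_\delta^c}p_x\le\frac{Cx}{\delta}.$$

**Instability in (c).** Let $v_*=\sqrt{\phi/(1-\phi)}$ and $x=\epsilon^2\gamma$. Apply the Poisson formula to $v(Rz)$, use Proposition 2, and let $R\downarrow1$. This gives $|v(1+x)|\le v_*+O(\epsilon)$.

At $z=1+x$, the operator $M$ is positive definite, so $v,\kappa,g$ are positive and $\phi\mathsf E[g/\lambda]=O(v)$. Since $s=\epsilon^2$, equation (8) yields
$$\phi-O(\epsilon)\le\mathsf E\frac{vD}{1+vD}\le\frac{\alpha v_*}{1+v_*}+O(\epsilon)+\frac{\bar v}{1+\epsilon^2\gamma\tau_\alpha}.$$
Now $\alpha v_*/(1+v_*)=\phi\alpha/\alpha_-<\phi$. Fixing $\epsilon$ small gives $\gamma\tau_\alpha\le C$. Also $\gamma\le C$ by Proposition 2(a).

**Instability in (a).** Fix $\epsilon$ and $R$ as in Proposition 2(b). Put $\delta=\epsilon\gamma$ and $J(z)=v(Rz)(Rz)^{-\bar\tau}$. The function $J$ is analytic on $|z|\ge1$ and vanishes at infinity. It never equals $-1$, because $1+vD_{\bar\tau}\ne0$. By Proposition 2, for a constant $r_0>1$,
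$$|J|\ge r_0\ \text{ on }I_\delta,\qquad|J(z)|\le\frac{C\delta\,|z|^{-\bar\tau}}{|z-1|}.\tag{18}$$
If $I_\delta$ were the whole circle, Rouché's theorem in the variable $1/z$ would give a zero of $1+J$. Thus $\delta<2$, and $\gamma\le C$.

Suppose $\delta\bar\tau\to\infty$ along a sequence of pairs $(\gamma,\mu)$. Set $x=\delta/\sqrt{\delta\bar\tau}$. Then $x/\delta\to0$, and (18) gives $J(1+x)\to0$ and $J(1+\delta)\to0$. The function
$$W(b)=\oint_{I_\delta}p_x\log|J-b|$$
is harmonic on $|b|<r_0$.

Fix $r_1\in(1,r_0)$. For $|b|=r_1$, subharmonicity gives
$$\oint p_x\log|J-b|\ge\log|J(1+x)-b|=\log r_1-o(1).$$
The contribution of $I_\delta^c$ is at most $o(1)$, since $J$ is bounded there. The minimum principle therefore gives
$$W(-1)\ge\log r_1-o(1).\tag{19}$$

On the other hand, $\log|1+J|$ is harmonic. Its Poisson formula at $1+\delta$, together with (18) and $p_\delta\le4/\delta$, gives
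$$\oint p_\delta\log^-|1+J|\le\oint p_\delta\log\Big(1+\frac{C\delta}{|z-1|}\Big)+o(1)=O(1).$$
On $I_\delta^c$ we have $p_x\le(4x/\delta)p_\delta$. Hence
$$W(-1)=\log|1+J(1+x)|-\oint_{I_\delta^c}p_x\log|1+J|\le o(1).$$
This contradicts (19), so $\gamma\bar\tau\le C$. $\square$

### E. Proof of Theorem 3

**(a)** Suppose $\rho\le1$ along a sequence with $\gamma L\to\infty$. By Proposition 2(a), $L\to\infty$ and the functions $v(e^{\theta/L})$ are uniformly bounded on $\operatorname{Re}\theta>0$. A subsequence converges to an analytic function $v_\infty(\theta)$.

For fixed $\theta$ we have $s\to0$ and $\Gamma\le1/(\alpha|h_0|^2)\le(1+\bar v)^2/\alpha$. Clear denominators in (8) and pass to the limit. With $D=e^{-\theta}$,
$$(1-\phi)Dv_\infty^2+[\alpha-\phi+(1-\alpha-\phi)D]v_\infty-\phi=0.$$
The discriminant
$$[\alpha-\phi+(1-\alpha-\phi)D]^2+4\phi(1-\phi)D$$
is therefore the square of an analytic function of $\theta$. But it is positive at $D=0$, and at $D=-1$ it equals $(2\alpha-1)^2-4\phi(1-\phi)<0$. So it has a zero of odd order in $(-1,0)$, a contradiction.

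**(b)** It suffices to prove (16) for small $\gamma$ and large $L$. If this fails, there is a sequence with $\gamma\to0$, $L\to\infty$, $|z|\ge1$ and $|s|\le S$, along which $M$ is singular or $\|M^{-1}\|\to\infty$.

Write $z=e^\theta$ with $\theta\to0$ and $\operatorname{Re}\theta\ge0$. Pass to a subsequence on which
$$s\to s_0,\qquad\mu\{k\le1/|\theta|\}\to\alpha'\ge\alpha.$$
By (17), $\operatorname{Re}s_0\ge0$.

For distinct nonnegative integers $i,j$, we claim that $\mathsf E[D^i\bar D^j]\to\alpha'$. This is trivial when $\theta=0$. Otherwise $w=i\theta+j\bar\theta$ satisfies $\operatorname{Re}w\ge0$ and $|\theta|\le|w|\le(i+j)|\theta|$. Hence
$$\sum_{k\le1/|\theta|}\frac{|e^{-kw}-1|}{k}=O(1).$$
By Abel summation, the sum of $e^{-kw}/k$ over any interval beyond $1/|\theta|$ is also $O(1)$. The normalizing constant of $\mathrm{Har}_L$ diverges, which proves the claim.

Expanding $h$ in powers of $v$ now gives, locally uniformly in $|v|<1$,
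$$\mathsf E[Dh]\to\frac{\alpha'}{1+v},\qquad\mathsf E|Dh|^2\le\frac{\alpha'}{|1+v|^2}+\frac{1-\alpha'}{1-|v|^2}+o(1).\tag{20}$$

Consider $M_0=s_0\Lambda^{-1}+H'$, where $H'\succeq(\sqrt{\alpha'}-\sqrt\phi)^2$ belongs to a class of mass $\alpha'$. This is the operator of Proposition 1 with $D=1$ on that class and $D=0$ elsewhere. Since $\operatorname{Re}s_0\ge0$, we have $M_0^{-1}=H'^{-1/2}TH'^{-1/2}$ with $\|T\|\le1$. Its admissible solution therefore satisfies, by Cauchy–Schwarz for the trace,
$$|v_0|\le\phi\operatorname{tr}H'^{-1}=\frac{\phi}{\alpha'-\phi},\qquad N_0\le\phi\operatorname{tr}H'^{-2}=\frac{\phi\alpha'}{(\alpha'-\phi)^3}.$$
The two equalities come from solving (2) at $s=0$. Since $\alpha'>\alpha_->2\phi$, we have $|v_0|<1$ and
$$\frac{N_0(1-\alpha')}{1-|v_0|^2}\le\frac{\phi(1-\alpha')}{(\alpha'-\phi)(\alpha'-2\phi)}<1.\tag{21}$$
The last inequality is equivalent to $(\alpha'-\phi)^2>\phi(1-\phi)$.

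The function
$$v\mapsto v-\phi\,\mathsf E\Big[\Big(\frac{s_0}{\lambda}+\frac{\alpha'}{1+v}\Big)^{-1}\Big]$$
vanishes at $v_0$, and its derivative there has modulus at least $1-\Theta_0>0$. By (20) and Hurwitz's theorem, (2) has solutions $v\to v_0$ along our sequence, with $g$ and $h$ bounded. By (20) and (21), these solutions satisfy
$$\limsup\Theta\le\Theta_0+(1-\Theta_0)\frac{N_0(1-\alpha')}{1-|v_0|^2}<1.$$
They are eventually admissible, and (5) bounds $\|M^{-1}\|$ uniformly. This contradicts the choice of the sequence. $\square$
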